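# The Optimal Loss Function for Random Equations with Corrupted One-Bit Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider recovering the direction of a signal in $\mathbb R^n$ from $m$ Gaussian sign measurements, each flipped independently with probability $\varepsilon\in(0,1/2)$, when $m/n\to\delta>1$. Taheri, Pedarsani and Thrampoulidis bounded the correlation achievable by unregularized minimization of a convex loss and asked for the optimal loss. We answer this question over all loss functions, convex or not, for every such $\varepsilon$ and $\delta$. First, the sharpest of their Fisher-information bounds holds for every estimator that commutes with linear changes of coordinates. Second, the global minimizers of an explicit smooth loss, which depends on $\varepsilon$ and $\delta$, attain the bound. This loss is non-convex when $\delta$ is large or $\varepsilon$ is small. The proof locates its minimizers by applying Gordon's inequality to data that contain no signal and then changing measure.

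## I. Introduction

### A. Motivation

A standard way to estimate $\mathbf x_0$ from noisy signs $y_i$ of the products $\mathbf a_i^T\mathbf x_0$ is to solve

$$\hat{\mathbf x}_\ell\in\arg\min_{\mathbf x}\sum_{i=1}^m\ell(y_i\mathbf a_i^T\mathbf x).\tag{1}$$

For convex $\ell$, Taheri, Pedarsani and Thrampoulidis [1] describe the limiting correlation of $\hat{\mathbf x}_\ell$ with $\mathbf x_0$ by three equations. From these they derive a Fisher-information bound on that correlation. Their later paper [2] sharpens the bound and constructs a loss that attains it, provided that the constructed loss is convex.

Under random sign flips, the main model of [1], this proviso often fails, and the three equations no longer apply. Two questions remain. Can a non-convex loss exceed the bound? Does any loss reach it?

### B. Contributions

For Gaussian measurement vectors, every $\varepsilon\in(0,1/2)$ and every $\delta>1$, we show that the bound of [2] is the exact limit of (1).

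- **No loss exceeds it** (Theorem III.1). The loss may be non-convex, discontinuous or dependent on $n$, as long as ties are broken using only the margins $y_i\mathbf a_i^T\mathbf x$. The bound in fact holds for all linearly equivariant estimators.
- **One loss attains it** (Theorem III.2). The guarantee covers all global minimizers of that loss. It assumes no convexity, no stability condition and no large value of $\delta$.

As $\delta\to\infty$, the optimal angular error is of order $1/\delta$, compared with $1/\sqrt\delta$ for least squares.

### C. Prior work

*(a) Optimal losses.* Fisher-information bounds for convex regression appear in [4], [5]. For binary models they appear in [1], [2], and with ridge regularization in [3]. The formula for our loss is not new. Up to rescaling, it is what the Moreau-envelope inversion of [2], [4] produces, and related constructions appear in [6], [7]. Our contribution is the proof of its optimality without convexity.

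*(b) Non-convex estimators.* Vilucchio et al. [8] combine Gordon's inequality with approximate message passing (AMP) to analyze non-convex losses. Their theorem assumes weak convexity and replicon stability at an extremizer of a scalar problem. See also [9]. For $\mathbb Z_2$-synchronization, Celentano, Fan and Mei [10] identify the global minimizer of a related non-convex objective, the TAP free energy. To our knowledge, no earlier result locates the global minimizers of the loss considered here when it is non-convex.

*(c) Information-theoretic limits.* Barbier et al. [11] determine the Bayes-optimal correlation. It is strictly larger than our bound (Remark 2), so it does not imply Theorem III.1. Our converse adapts the area argument of coding theory and linear estimation [12]–[14]. The intermediate quantity $q(s)$ below is the overlap predicted by the replica method for column-orthogonal sensing matrices [15].

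We also borrow the use of Gordon's inequality on exponential moments from Stojnic [16], and the idea of transferring estimates between planted and unplanted models from work such as [17].

### D. Organization and notation

Section II fixes the model. Section III states the results, and Section IV examines particular regimes. The Appendix proves the two theorems.

We write $\phi,\Phi$ for the standard normal density and distribution function, and $\phi_\tau$ for the $\mathcal N(0,\tau)$ density. The variable $G$ is standard normal and independent of everything else. Relative entropy is $D(\cdot\|\cdot)$, and $d_2$ is the quadratic Wasserstein distance. The empirical law of the entries of $\mathbf v$ is $\operatorname{emp}(\mathbf v)$.

## II. Problem statement

Let $\|\mathbf x_0\|=1$. Independently for each $i\in[m]$, the label $y_i$ equals $\operatorname{sign}(\mathbf a_i^T\mathbf x_0)$ with probability $1-\varepsilon$, and its negative otherwise. Performance is measured by

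$$\operatorname{corr}(\hat{\mathbf x};\mathbf x_0)=|\hat{\mathbf x}^T\mathbf x_0|/\|\hat{\mathbf x}\|,$$

which we set to zero if $\hat{\mathbf x}=0$.

**Assumption 1.** The matrix $\mathbf A$ with rows $\mathbf a_i^T$ has independent $\mathcal N(0,1)$ entries, and $m,n\to\infty$ with $m/n\to\delta\in(1,\infty)$.

A possibly randomized estimator is *equivariant* if, for every invertible $\mathbf M$ and every value of its random seed,

$$\hat{\mathbf x}(\mathbf A\mathbf M,\mathbf y)=\mathbf M^{-1}\hat{\mathbf x}(\mathbf A,\mathbf y).$$

Replacing $\mathbf A$ by $\mathbf A\mathbf M$ does not change the set of attainable margin vectors $(y_i\mathbf a_i^T\mathbf x)_{i\le m}$. Hence (1) is equivariant for any $\ell$ whose minimum is attained, provided ties are broken using the margin vector. So are multi-stage procedures that choose each loss from the margins of earlier fits. Ridge-regularized estimators are not equivariant.

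## III. Main results

### A. A scalar equation

Define

$$h(w)=\varepsilon+(1-2\varepsilon)\Phi(w),\qquad j(w)=\frac{h'(w)^2}{h(w)(1-h(w))},\qquad J(\tau)=\mathbb E\,j(\sqrt\tau G),$$

and consider the following equation in $\tau>0$:

$$\delta=1+\frac{\tau}{1+\tau}\Big(\frac1{J(\tau)}-1\Big).\tag{2}$$

**Proposition III.1.** *Let $\varepsilon\in[0,1/2)$. The function $J$ is nonincreasing and satisfies $0<J\le2/\pi$. As $\tau\to\infty$, we have $\sqrt\tau J(\tau)\to c_\varepsilon:=(2\pi)^{-1/2}\int j\in(0,\infty)$. For each $\delta>1$, equation (2) has a unique solution $\tau_\star$. This solution is smooth in $\delta$ and increases from $0$ to $\infty$.*

*Proof.* We have

$$\frac1{j(w)}=\frac{\varepsilon(1-\varepsilon)}{(1-2\varepsilon)^2\phi(w)^2}+\frac{\Phi(w)\Phi(-w)}{\phi(w)^2}.$$

The last term equals $\int_0^\infty\!\int_0^\infty\cosh(w(x-x'))e^{-(x^2+x'^2)/2}\,dx\,dx'$. Both terms are therefore nondecreasing in $|w|$. It follows that $J$ is nonincreasing, with $J(0)=\frac2\pi(1-2\varepsilon)^2$.

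The function $j$ is integrable, which gives the limit of $\sqrt\tau J(\tau)$. Thus the right side of (2) has positive derivative and ranges over $(1,\infty)$. ∎

Throughout, we write

$$\rho_\star=\frac{\tau_\star}{1+\tau_\star}.$$

### B. Performance bound

**Theorem III.1 (All equivariant estimators).** *Let Assumption 1 hold and fix $\varepsilon\in[0,1/2)$. For every sequence of equivariant estimators and every $\eta>0$,*

$$\mathbb P\big(\operatorname{corr}(\hat{\mathbf x};\mathbf x_0)\ge\sqrt{\rho_\star}+\eta\big)\to0.$$

*Remark 1 (Fisher information).* Let $Z$ have the law of $y_1\mathbf a_1^T\mathbf x_0$, and put $\sigma=\tau^{-1/2}$. The relation between Fisher information and minimum mean-square error, together with (8) below, gives

$$\sigma^2\,\mathcal I(\sigma G+Z)=1-\frac{\tau(1-J(\tau))}{1+\tau}.$$

After this substitution, (2) becomes the equation that defines $\sigma_{\rm opt}$ in [2, Thm. 3.1]. Thus $\sigma_{\rm opt}=\tau_\star^{-1/2}$. Proposition III.1 also shows that the left side increases with $\sigma$, which [1] observed numerically.

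*Remark 2 (The cost of equivariance).* With $\rho=\tau/(1+\tau)$, the Bayes-optimal fixed-point equation of [11] for a Gaussian prior reads $\delta=\rho/J(\tau)$. Equation (2) reads

$$\delta=\rho/J(\tau)+(1-\rho).$$

To reach squared correlation $\rho$, equivariance therefore costs $(1-\rho)n+o(n)$ additional measurements, whatever the value of $\varepsilon$.

### C. The optimal loss

For $\varepsilon\in(0,1/2)$, define

$$\boxed{\ \ell_\star(t)=\max_{w\in\mathbb R}\Big\{-\log h(w)-\frac{(t-w)^2}{2}\Big\}+\frac{t^2}{2\delta(1+\tau_\star)}.\ }\tag{3}$$

The first term does not depend on $\delta$. It is a smooth decreasing step from $-\log\varepsilon$ to $-\log(1-\varepsilon)$. The second term makes the loss coercive, so global minimizers exist.

**Theorem III.2 (Optimal loss).** *Let Assumption 1 hold and fix $\varepsilon\in(0,1/2)$. For every $\eta>0$, with probability tending to one, every global minimizer of (1) with $\ell=\ell_\star$ has correlation at least $\sqrt{\rho_\star}-\eta$ with $\mathbf x_0$. Consequently, with any equivariant tie-breaking rule,*

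$$\operatorname{corr}(\hat{\mathbf x}_{\ell_\star};\mathbf x_0)\to\sqrt{\rho_\star}\quad\text{in probability.}$$

*Remark 3 (Outline of the proof).* We first bound an exponential moment of the optimal value when the data contain no signal. Transferring this bound to the true model costs a relative entropy, which the proof of Theorem III.1 controls. The resulting bound matches the value reached by AMP, and a perturbation of it determines the empirical law of the margins at every global minimizer. Finally, a one-dimensional transport inequality shows that any vector with these margins has correlation at least $\sqrt{\rho_\star}-o(1)$.

*Remark 4 (Computation).* Theorem III.2 does not say how to find a global minimizer. However, for each fixed $\eta>0$, Appendix C gives a randomized equivariant algorithm that reaches correlation $\sqrt{\rho_\star}-\eta$ in polynomial time.

## IV. Special cases

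### A. Comparison with least squares

The optimal limiting angle $\vartheta_\star$ satisfies $\tan^2\vartheta_\star=1/\tau_\star$. For least squares, [1] gives $\tan^2\vartheta_{\rm LS}=(1/J(0)-1)/(\delta-1)$. By (2), the ratio of these two quantities tends to one as $\delta\downarrow1$. As $\delta\to\infty$, on the other hand,

$$\vartheta_\star\sim\frac1{c_\varepsilon\delta},\qquad \vartheta_{\rm LS}\sim\sqrt{\frac{1/J(0)-1}{\delta}}.$$

### B. When the optimal loss is convex

Put

$$s=1-\frac1\delta,\qquad \kappa=\frac{s+\tau_\star}{1+\tau_\star},\qquad \lambda=\frac{h'}h,\qquad K(w)=\frac{w^2}2+\log h(w).$$

With $h_0(x)=\varepsilon+(1-2\varepsilon)\mathbf 1\{x>0\}$, we have $K(w)=\log\int e^{wx}h_0(x)\phi(x)\,dx$. Thus $K''$ is a variance, and

$$K'=w+\lambda,\qquad \lambda'=-\lambda K',\qquad K''=1-\lambda K'>0.\tag{4}$$

If $\varepsilon>0$, then $\lambda$ is bounded and $K''\to1$ at $\pm\infty$, so $K''$ lies between two positive constants. If $\varepsilon=0$, then $0<K''<1$.

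In terms of the convex conjugate $K^*$, definition (3) becomes

$$\ell_\star(t)=K^*(t)-\kappa t^2/2.\tag{5}$$

Hence $\ell_\star$ is convex exactly when $\kappa\sup K''\le1$. This fails in two regimes.

- **Fixed $\varepsilon>0$ and large $\delta$.** The function $\log h$ is bounded and nonconstant, so $\sup K''>1$. Meanwhile $\kappa\to1$.
- **Fixed $\delta$ and small $\varepsilon>0$.** At the point $w$ where $(1-2\varepsilon)\Phi(w)=\varepsilon$, we have $\lambda(w)\sim|w|/2$ and $K''(w)\sim w^2/4\to\infty$. Meanwhile $\kappa\ge s$.

## V. Conclusion

For Gaussian sign measurements with random flips, the best correlation achievable by unregularized loss minimization is $\sqrt{\rho_\star}$. The loss (3) achieves it, and no equivariant procedure does better. The proof uses this particular channel in Proposition III.1 and Lemma 7. Other channels, and the behavior of gradient descent on (3), remain open.

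## Appendix: Analysis

Parts A–D allow $\varepsilon\in[0,1/2)$ and prove Theorem III.1. Parts E–G assume $\varepsilon>0$ and prove Theorem III.2.

### A. Technical tools

**Gordon's inequality** [18]. Let $\mathbf G,\mathbf g,\mathbf g',\gamma$ have independent standard normal entries. Let the index $\omega$ and the vector $\mathbf w$ range over compact sets, and let $\mathbf v_\omega$ and $\psi(\omega,\mathbf w)$ be continuous. Then

$$\min_\omega\max_{\mathbf w}\{\mathbf w^T\mathbf G\mathbf v_\omega+\gamma\|\mathbf w\|\|\mathbf v_\omega\|+\psi(\omega,\mathbf w)\}$$

stochastically dominates

$$\min_\omega\max_{\mathbf w}\{\|\mathbf v_\omega\|\mathbf g^T\mathbf w+\|\mathbf w\|\mathbf g'^T\mathbf v_\omega+\psi(\omega,\mathbf w)\}.$$

**State evolution** (a special case of [19, Thm. 2]). Let $\mathbf G$ be $k\times m$ with independent $\mathcal N(0,1/k)$ entries, where $k/m\to s$. Let $\mathbf z$ be independent of $\mathbf G$, with independent entries distributed as a variable $Z$ having all moments. Let $f_0,f_1,\dots$ be Lipschitz, with $\mathbb Ef_0(Z)^2>0$. Starting from $\mathbf e^0=f_0(\mathbf z)$ and $\tilde{\mathbf r}^{-1}=0$, set

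$$\tilde{\mathbf r}^t=\mathbf G\mathbf e^t-\zeta_t\tilde{\mathbf r}^{t-1},\qquad \mathbf p^{t+1}=\mathbf G^T\tilde{\mathbf r}^t-\mathbf e^t,\qquad \mathbf e^{t+1}=f_{t+1}(\mathbf p^{t+1},\mathbf z),\tag{6}$$

where $\zeta_t=(sm)^{-1}\sum_i\partial_1f_t(p_i^t,z_i)$ for $t\ge1$. Then the empirical law of $(\mathbf p^{t+1},\mathbf z)$ converges almost surely in $d_2$ to the law of $(\sigma_tG,Z)$. Here $s\sigma_0^2=\mathbb Ef_0(Z)^2$ and $s\sigma_t^2=\mathbb Ef_t(\sigma_{t-1}G,Z)^2$.

**The Donsker–Varadhan inequality.** For bounded $F$,

$$\mathbb E_PF\le D(P\|P_0)+\log\mathbb E_{P_0}e^F.$$

### B. Scalar identities and reduction to a subspace

The variable $Z=y_1\mathbf a_1^T\mathbf x_0$ has density $2h_0\phi$. Define

$$W_\tau=\frac{\tau Z+\sqrt\tau G}{\sqrt{1+\tau}},\qquad U_\tau=K'(W_\tau).$$

Then $W_\tau$ has density $2h\phi_\tau$. Since $h(w)+h(-w)=1$ and $h'$ is even,

$$\mathbb EW_\tau^2=\tau,\qquad \mathbb E[W_\tau\lambda(W_\tau)]=0,\qquad \mathbb E\lambda(W_\tau)^2=J(\tau).\tag{7}$$

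Bayes' rule and the scale invariance of $h_0$ give

$$\mathbb E[Z\mid W_\tau]=\frac{U_\tau}{\sqrt{1+\tau}},\qquad Q(\tau):=\mathbb E\big[\mathbb E[Z\mid W_\tau]^2\big]=\frac{\tau+J(\tau)}{1+\tau}.\tag{8}$$

The function $Q$ is nondecreasing, being one minus a minimum mean-square error. With $s=1-1/\delta$, equation (2) is equivalent to each of

$$s=\frac{\tau(1-J(\tau))}{\tau+J(\tau)},\qquad Q(\tau)=\frac{\tau}{s+\tau}.\tag{9}$$

Write $\tau(s)$ for its solution and $q(s)=\tau(s)/(s+\tau(s))$. Also define

$$\iota(\tau)=\mathbb E\log(2h(W_\tau)),\qquad \mathcal E_s(\tau)=\tfrac12\log(1+\tau)-\tfrac s2\log(1+\tau/s),$$

$$\Gamma(q)=-\tfrac12\big(q+\log(1-q)\big),\qquad C_\varepsilon=\log2+\varepsilon\log\varepsilon+(1-\varepsilon)\log(1-\varepsilon).$$

The function $\Gamma$ is nonnegative, increasing and convex. The constant $C_\varepsilon$ equals $D(\operatorname{Law}(Z)\|\mathcal N(0,1))$.

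**Lemma 1 (Area identity).** *For $s\in(0,1)$,*

$$\int_0^s\Gamma(q(t))\,dt=\iota(\tau(s))-\mathcal E_s(\tau(s)),\qquad \int_0^1\Gamma(q(t))\,dt=C_\varepsilon.$$

*Proof.* We have

$$\iota(\tau)=D(\operatorname{Law}(W_\tau)\|\mathcal N(0,\tau))=\tfrac12\log(1+\tau)-I(Z;\sqrt\tau Z+G).$$

By [20], the mutual information has derivative $(1-Q(\tau))/2$. Hence

$$\partial_\tau(\iota-\mathcal E_s)=\tfrac12\Big(Q(\tau)-\frac\tau{s+\tau}\Big),$$

which vanishes at $\tau(s)$. Also, $-\partial_s\mathcal E_s(\tau)=\Gamma(\tau/(s+\tau))$. The two sides of the first identity thus have the same derivative, and both vanish as $s\downarrow0$.

As $s\uparrow1$, we have $\tau(s)\to\infty$ and $\iota(\tau(s))\to C_\varepsilon$. Proposition III.1 gives $1-s=O(\tau(s)^{-1/2})$, so $\mathcal E_s(\tau(s))\to0$. ∎

By rotational invariance and equivariance, we may take $\mathbf x_0$ to be the first coordinate vector. Let $\bar{\mathbf A}=[\mathbf z,\tilde{\mathbf A}]$ have rows $y_i\mathbf a_i^T$. The entries of $\mathbf z$ are independent copies of $Z$, and $\tilde{\mathbf A}$ is an independent standard Gaussian matrix. Set

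$$\mathbf u=\mathbf z/\|\mathbf z\|,\qquad V=\operatorname{range}(\bar{\mathbf A}).$$

The symmetry $(\mathbf a_i,y_i)\mapsto(-\mathbf a_i,-y_i)$ shows that $\mathbf y$ is independent of $\bar{\mathbf A}$. For an equivariant estimator, $\bar{\mathbf A}\hat{\mathbf x}$ is therefore a function of $V$ and an independent seed.

**Lemma 2.** *Let $\hat{\mathbf x}\ne0$ be equivariant, and put $\mathbf v=\bar{\mathbf A}\hat{\mathbf x}/\|\bar{\mathbf A}\hat{\mathbf x}\|$ and $\beta=(\mathbf u^T\mathbf v)^2$. Then*

$$\operatorname{corr}(\hat{\mathbf x};\mathbf x_0)^2=\frac{s\beta}{s\beta+1-\beta}+o_P(1).$$

*The fraction increases with $\beta$ and equals $\rho_\star$ at $\beta=q(s)$.*

*Proof.* Let $\boldsymbol\xi=\tilde{\mathbf A}^T\mathbf u$, and take the polar decomposition $(\mathbf I-\mathbf u\mathbf u^T)\tilde{\mathbf A}=\mathbf H\mathbf S^{1/2}$. Given $\mathbf z$, the variables $\boldsymbol\xi,\mathbf H,\mathbf S$ are independent. The vector $\boldsymbol\xi$ is standard Gaussian, and $\mathbf S$ is Wishart of size $n-1$ with $m-1$ degrees of freedom. Since $V$ is determined by $(\mathbf z,\mathbf H)$, the triple $(\mathbf z,\mathbf H,\mathbf v)$ is independent of $(\boldsymbol\xi,\mathbf S)$.

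Scale $\hat{\mathbf x}=(\mu,\tilde{\mathbf x})$ so that $\bar{\mathbf A}\hat{\mathbf x}=\mathbf v$. Then

$$\tilde{\mathbf x}=\mathbf S^{-1/2}\mathbf H^T\mathbf v,\qquad \mu\|\mathbf z\|=\mathbf u^T\mathbf v-\boldsymbol\xi^T\tilde{\mathbf x}.$$

Given that triple, $\|\tilde{\mathbf x}\|^2$ has the law of $(1-\beta)/\chi^2_{m-n+1}$. Moreover, $\boldsymbol\xi^T\tilde{\mathbf x}=O_P(m^{-1/2})$. Therefore $m\mu^2=\beta+o_P(1)$ and $m\|\tilde{\mathbf x}\|^2=(1-\beta)/s+o_P(1)$. ∎

Given $\mathbf z$, let $\mathbf b_1,\mathbf b_2,\dots$ be independent $\mathcal N(0,\mathbf I-\mathbf u\mathbf u^T)$ vectors, and let $\mathbf B_k$ have the first $k$ of them as rows. Both $V$ and $\ker\mathbf B_{m-n}$ are uniform among the $n$-dimensional subspaces containing $\mathbf z$. We may thus identify them.

### C. An iteration that reaches $q(s)$

Fix any $s\in(0,1)$, let $k/m\to s$, and put $\hat{\mathbf B}=\mathbf B_k/\sqrt k$. Define

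$$q_0=(\mathbb EZ)^2=Q(0),\qquad \tau_t=\frac{sq_t}{1-q_t},\qquad q_{t+1}=Q(\tau_t).$$

By monotonicity of $Q$, the sequence $q_t$ is nondecreasing and stays below $q(s)$. Its limit is a positive fixed point, so $q_t\uparrow q(s)$ by Proposition III.1.

Let $\pi_t(w)=\mathbb E[Z\mid Z+G/\sqrt{\tau_t}=w]$. This function is Lipschitz by (8), because $K''$ is bounded. Starting from $\mathbf z^0=(\mathbb EZ)\mathbf 1$ and $\mathbf r^0=\hat{\mathbf B}\mathbf z^0$, iterate

$$\mathbf z^{t+1}=\pi_t\Big(\frac{\mathbf z^t-\hat{\mathbf B}^T\mathbf r^t}{q_t}\Big),\qquad \mathbf r^{t+1}=\hat{\mathbf B}\mathbf z^{t+1}+\frac{1-q_{t+1}}{1-q_t}\mathbf r^t.\tag{10}$$

**Lemma 3.** *For fixed $t$, the empirical law of $(\mathbf z^{t+1},\mathbf z)$ converges in $d_2$, in probability, to the law of $(U_{\tau_t}/\sqrt{1+\tau_t},Z)$. In particular, $\|\mathbf z^t\|^2/m$, $\mathbf z^T\mathbf z^t/m$ and $(\mathbf u^T\mathbf z^t)^2/\|\mathbf z^t\|^2$ all converge to $q_t$.*

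*Proof.* Write $\hat{\mathbf B}=\mathbf G(\mathbf I-\mathbf u\mathbf u^T)$, and run (6) with

$$f_0(z)=\mathbb EZ-q_0z,\qquad f_{t+1}(p,z)=\pi_t(z-p/q_t)-q_{t+1}z.$$

Induction gives $\sigma_t^2=q_t(1-q_t)/s=q_t^2/\tau_t$. It also gives $\mathbf z^T\mathbf e^t/m\to0$ and $\mathbf z^T\mathbf p^{t+1}/m\to0$. The derivative $\pi_t'$ is $\tau_t$ times the posterior variance, so

$$\zeta_{t+1}\to-\frac{\tau_t(1-q_{t+1})}{sq_t}=-\frac{1-q_{t+1}}{1-q_t}.$$

Since $\|\mathbf G\|_{\rm op}=O_P(1)$, the following hold up to errors of norm $o_P(\sqrt m)$:

$$\hat{\mathbf B}(\mathbf e^t+q_t\mathbf z)=\mathbf G\mathbf e^t,\qquad \hat{\mathbf B}^T\tilde{\mathbf r}^t=\mathbf p^{t+1}+\mathbf e^t.$$

A second induction gives $\mathbf z^t=\mathbf e^t+q_t\mathbf z$ and $\mathbf r^t=\tilde{\mathbf r}^t$, up to errors of the same order. State evolution now proves the lemma. ∎

This also justifies Remark 4. Given $V$, one can sample $\mathbf B_{m-n}$ as $\mathbf S^{1/2}\mathbf H$. Here the rows of $\mathbf H$ are a uniformly random orthonormal basis of $V^\perp$, and $\mathbf S$ is an independent Wishart matrix with $m-1$ degrees of freedom. Run (10), project $\mathbf z^t$ onto $V$, and solve $\bar{\mathbf A}\mathbf x=P_V\mathbf z^t$. The projection can only increase the overlap with $\mathbf u\in V$, so Lemmas 2 and 3 give the claim.

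### D. Proof of Theorem III.1

Let $P_0$ denote the law of a standard Gaussian matrix of the appropriate size, and put $D_k=D(\operatorname{Law}(\mathbf B_k)\|P_0)$.

**Lemma 4.** *Let $k/m\to s\in(0,1)$.*

*(i) We have $\limsup D_k/m\le\iota(\tau(s))-\mathcal E_s(\tau(s))$.*

*(ii) If the unit vector $\mathbf v$ is a function of $\mathbf B_k$ and an independent seed, then $\mathbb P((\mathbf u^T\mathbf v)^2\ge q(s)+\eta)\to0$ for each $\eta>0$.*

*Proof. Total divergence.* Let $k'=\lfloor s'm\rfloor$ with $s<s'<1$. Let $\bar P$ be the law that $\mathbf B_{k'}$ would have if $\mathbf z$ were standard Gaussian. Data processing gives

$$D(\operatorname{Law}(\mathbf B_{k'})\|\bar P)\le mC_\varepsilon.$$

Both $\bar P$ and $P_0$ are invariant under right rotations, so their density ratio depends only on $\mathbf B\mathbf B^T$. This matrix is Wishart with $m-1$ degrees of freedom under the true law and under $\bar P$. Under $P_0$ it has $m$ degrees of freedom. Bartlett's decomposition gives

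$$D_{k'}\le mC_\varepsilon+\sum_{i=1}^{k'}D(\chi^2_{m-i}\|\chi^2_{m-i+1})=mC_\varepsilon+o(m).\tag{11}$$

*Increments.* Let $\beta_i$ be the supremum of $\mathbb E(\mathbf u^T\mathbf v)^2$ over unit vectors computed from $\mathbf B_i$ and a seed. This quantity is nondecreasing in $i$.

For such a $\mathbf v$, the conditional second moment of $\mathbf b_{i+1}^T\mathbf v$ is $1-\mathbb E[(\mathbf u^T\mathbf v)^2\mid\mathbf B_i,\mathbf v]$. A real variable with second moment $1-\beta$ has divergence at least $\Gamma(\beta)$ from $\mathcal N(0,1)$, because the Gaussian maximizes entropy. The chain rule, data processing and Jensen's inequality therefore give

$$D_{i+1}-D_i\ge\Gamma(\beta_i).\tag{12}$$

*Part (i).* Lemma 3 gives $\liminf\beta_{\lfloor tm\rfloor}\ge q(t)$ for each $t\in(0,1)$. By (11), (12) and Fatou's lemma,

$$\limsup D_k/m\le C_\varepsilon-\int_s^{s'}\Gamma(q(t))\,dt.$$

Let $s'\uparrow1$ and apply Lemma 1.

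*Part (ii).* Suppose that, for some $\eta\in(0,1)$, the probability is at least $\eta$ along a subsequence. Lemma 3 provides a unit vector $\mathbf v'$, computed from $\mathbf B_k$, whose squared overlap converges to a value of at least $q(s)-\eta^2/2$.

Let $\mathbf B'$ consist of the next $\lceil\sqrt m\rceil$ rows. By the law of large numbers,

$$\|\mathbf B'\mathbf v\|^2/\lceil\sqrt m\rceil=1-(\mathbf u^T\mathbf v)^2+o_P(1),$$

and likewise for $\mathbf v'$. Choosing the candidate with the smaller value achieves the larger of the two squared overlaps, up to $o_P(1)$.

Along the subsequence, it follows that $\liminf\beta_{\lfloor tm\rfloor}\ge q(s)+\eta^2/2$ for every $t>s$. By continuity, this exceeds $q(t)$ on an interval. Summing (12) from zero, using (11) and letting $s'\uparrow1$, we obtain $C_\varepsilon>\int_0^1\Gamma(q(t))\,dt$. This contradicts Lemma 1. ∎

Theorem III.1 follows from Lemma 2 and Lemma 4(ii) with $k=m-n$. On the event $\hat{\mathbf x}=0$, first replace the estimate by any nonzero equivariant one, which cannot lower its correlation. ∎

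### E. The margins of a global minimizer

From now on $\varepsilon>0$, $k=m-n$, $\mathbf B=\mathbf B_k$ and $s=1-1/\delta$. Let $\nu$ be the law of $U_{\tau_\star}$. By (7) and (9), $\kappa\,\mathbb EU_{\tau_\star}^2=\tau_\star$. Using (5), (7) and $K^*(K'(w))=wK'(w)-K(w)$, we get

$$-\int\ell_\star\,d\nu=\iota(\tau_\star)-\log2.\tag{13}$$

Fix a bounded Lipschitz function $f$ with $\int f\,d\nu=0$. For $|\theta|\le1$, define the bounded random variable

$$F_\theta(\mathbf B)=\max_{\mathbf v\in\ker\mathbf B}\sum_{i=1}^m\big(\theta f(v_i)-\ell_\star(v_i)\big).$$

**Lemma 5 (Exponential moment without a signal).** *As $\theta\to0$,*

$$\limsup_{m\to\infty}\frac1m\log\mathbb E_{P_0}e^{F_\theta}\le\mathcal E_s(\tau_\star)-\log2+o(|\theta|).$$

*Proof. Reduction to spheres.* Since $\ell_\star(t)\ge(1-\kappa)t^2/2$, the maximum is attained in a deterministic ball of radius $O(\sqrt m)$. On such a ball the objective is $O(\sqrt m)$-Lipschitz. Rescaling preserves $\ker\mathbf B$, so we may restrict $\|\mathbf v\|/\sqrt m$ to a finite grid of positive radii, at a cost that is an arbitrarily small multiple of $m$.

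It therefore suffices to bound the exponential rate on each sphere $\|\mathbf v\|=r\sqrt m$ and take the supremum over $r$. Parametrize the radius by $\tau>0$, and choose a multiplier $a$, as follows:

$$r^2=R(\tau):=\frac{\tau(1+\tau)}{s+\tau},\qquad a^2=\frac\tau{1+\tau}.$$

Here $R'(\tau)=(\tau^2+2s\tau+s)/(s+\tau)^2>0$, and every $r>0$ occurs.

*Comparison.* By (5), the maximum over this sphere is at most $\kappa r^2m/2+X$, where

$$X=\max_{\|\mathbf v\|=r\sqrt m}\Big\{\sum_i(\theta f-K^*)(v_i)-a\|\mathbf B\mathbf v\|\Big\}.$$

Let $K_\theta=(K^*-\theta f)^*$. Gordon's inequality with $\|\mathbf w\|=a$ shows that $-X+ar\sqrt m\,\gamma$ stochastically dominates

$$ar\sqrt m\,\|\mathbf g\|-\sum_{i=1}^mK_\theta(-ag_i'),\qquad \mathbf g\in\mathbb R^k.$$

Apply the decreasing function $x\mapsto e^{-x}$ and integrate out $\gamma$. This gives

$$\mathbb E_{P_0}e^X\le e^{-a^2r^2m/2}\;\mathbb Ee^{-ar\sqrt m\|\mathbf g\|}\;\big(\mathbb Ee^{K_\theta(aG)}\big)^m.\tag{14}$$

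*Evaluation.* By Laplace's method for the $\chi_k$ density, the first two factors together have exponential rate

$$\max_{x>0}\Big\{-\frac{(x+ar)^2}2+\frac s2+s\log\frac x{\sqrt s}\Big\}=-\frac\tau2-\frac s2\log\Big(1+\frac\tau s\Big).$$

Indeed, $ar=\tau/\sqrt{s+\tau}$, and the maximizer is $x=s/\sqrt{s+\tau}$.

Since $K^*$ is strongly convex and $f$ is Lipschitz, $K_\theta\le K+\theta f\circ K'+C\theta^2$ for a constant $C$. Since $1/a^2-1=1/\tau$,

$$\mathbb Ee^{K_\theta(aG)}\le\tfrac12\sqrt{1+\tau}\;e^{C\theta^2}\,\mathbb Ee^{\theta f(U_\tau)}.$$

The rate on the sphere is thus at most $\Xi(\tau)+\log\mathbb Ee^{\theta f(U_\tau)}+C\theta^2$, where

$$\Xi(\tau)=\mathcal E_s(\tau)-\log2+\tfrac12\big(\kappa R(\tau)-\tau\big),\qquad \Xi'(\tau)=\frac{R'(\tau)}2\Big(\kappa-\frac{s+\tau}{1+\tau}\Big).$$

So $\Xi$ increases strictly up to $\tau_\star$ and decreases strictly afterwards. Its maximum is $\mathcal E_s(\tau_\star)-\log2$.

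Finally, $\log\mathbb Ee^{\theta f(U_\tau)}=\theta\,\mathbb Ef(U_\tau)+O(\theta^2)$ uniformly in $\tau$. The function $\tau\mapsto\mathbb Ef(U_\tau)$ is bounded and continuous, and it vanishes at $\tau_\star$. For small $\theta$, only an arbitrarily small neighborhood of $\tau_\star$ can contribute to the supremum. The lemma follows. ∎

**Lemma 6.** *Under the true model, $\sup_{\hat{\mathbf v}}d_2(\operatorname{emp}(\hat{\mathbf v}),\nu)\to0$ in probability, where $\hat{\mathbf v}$ ranges over the minimizers of $\sum_i\ell_\star(v_i)$ on $V$.*

*Proof. A feasible point.* We have $\mathbf u^TP_V\mathbf z^t=\mathbf u^T\mathbf z^t$. Applying Lemma 4(ii) to the direction of $P_V\mathbf z^t$, and using Lemma 3, gives $\|P_V\mathbf z^t\|^2/m\ge q_t^2/q(s)-o_P(1)$. Hence

$$\|\mathbf z^t-P_V\mathbf z^t\|^2/m\le q_t\big(1-q_t/q(s)\big)+o_P(1).$$

For large $t$, the empirical law of $\sqrt{1+\tau_\star}\,P_V\mathbf z^t\in V$ is therefore arbitrarily close to $\nu$ in $d_2$. Since $\ell_\star'$ is Lipschitz,

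$$F_0/m\ge-\int\ell_\star\,d\nu-o_P(1).\tag{15}$$

The same bound holds in expectation, because $F_0/m$ is uniformly bounded.

*Change of measure.* Put $\Delta=\sup_{\hat{\mathbf v}}|m^{-1}\sum_if(\hat v_i)|$. For $\theta>0$,

$$F_0+\theta m\Delta\le\max(F_\theta,F_{-\theta}).$$

Apply the Donsker–Varadhan inequality, then Lemmas 4(i) and 5, and then (13):

$$\begin{aligned}\limsup\frac1m\mathbb E\max(F_\theta,F_{-\theta})&\le\big[\iota(\tau_\star)-\mathcal E_s(\tau_\star)\big]+\big[\mathcal E_s(\tau_\star)-\log2\big]+o(\theta)\\&=-\int\ell_\star\,d\nu+o(\theta).\end{aligned}$$

Comparing with (15), dividing by $\theta$ and letting $\theta\downarrow0$ gives $\mathbb E\Delta\to0$. Taking $f$ in a countable convergence-determining family proves weak convergence to $\nu$ in probability, uniformly over minimizers.

*Second moments.* By (3), $\ell_\star$ is a bounded Lipschitz function plus a positive multiple of $t^2$. Weak convergence and (15) thus give

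$$\sup_{\hat{\mathbf v}}\|\hat{\mathbf v}\|^2/m\le\int t^2\,d\nu+o_P(1).$$

This upgrades weak convergence to convergence in $d_2$. ∎

### F. A transport inequality

**Lemma 7.** *Let $\mu\in\mathbb R$ and $\alpha\ge0$ satisfy*

$$d_2\big(\operatorname{Law}(\mu Z+\alpha G),\nu\big)\le\alpha/\sqrt\delta.\tag{16}$$

*Then $(\mu,\alpha)\ne(0,0)$ and $\mu/\sqrt{\mu^2+\alpha^2}\ge\sqrt{\rho_\star}$.*

*Proof.* Abbreviate $\tau=\tau_\star$, $\rho=\rho_\star$, $J=J(\tau_\star)$ and $c_\star=\sqrt\rho$. For $c\in[-1,1]$, put $\bar c=\sqrt{1-c^2}$.

Let $x_c$ be the quantile function of $cZ+\bar cG$, regarded as a random variable on $(0,1)$. For $|c|<1$, set $w_c=cx_c/\bar c$ and $\lambda_c=\lambda(w_c)$. A subscript $\star$ denotes evaluation at $c_\star$. Since $K'$ is increasing, the quantile function of $\nu$ is

$$U=K'(w_\star)=\sqrt\tau\,x_\star+\lambda_\star.$$

Let $T(c)=\mathbb E[Ux_c]$, which is continuous on $[-1,1]$.

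*Step 1: reformulation.* The point $(0,0)$ violates (16), so write $(\mu,\alpha)=b(c,\bar c)$ with $b>0$. The quantile coupling is optimal on the line. Hence (16) reads

$$2bT(c)\ge\tau+J+b^2\big(s+(1-s)c^2\big).$$

By the arithmetic–geometric mean inequality and (9), this implies

$$T(c)\ge H(c):=\sqrt{(\tau+J)(s+(1-s)c^2)}=\frac{\sqrt{Jc^2+(1-J)\rho}}{\bar c_\star}.$$

By (7), $T(c_\star)=\sqrt\tau=H(c_\star)$. It remains to show that $T<H$ on $[-1,c_\star)$.

*Step 2: the quantile flow.* The variable $cZ+\bar cG$ has density $2\phi(x)h(cx/\bar c)$. The derivative in $c$ of its distribution function is $-2\phi(x)h'(cx/\bar c)/\bar c$. Therefore $\partial_cx_c=\lambda_c/\bar c$. Also, $\mathbb E[x_c\lambda_c]=0$ because $h'$ is even. It follows that

$$T'(c)=\frac{\mathbb E[(U-\sqrt\tau x_c)\lambda_c]}{\bar c},\qquad U-\sqrt\tau x_c=\lambda_\star+\sqrt\tau\int_c^{c_\star}\frac{\lambda_t}{\bar t}\,dt.\tag{17}$$

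In particular, $T'>0$ on $(-1,c_\star)$.

For $c>0$, we have $\partial_cw_c=(w_c+c^2\lambda_c)/(c\bar c^2)$. Using (4),

$$c\,\partial_c\log\lambda_c=\lambda_cK'(w_c)-\frac{K'(w_c)^2}{\bar c^2}\le\min\Big\{1,\frac{\bar c^2\lambda_c^2}4\Big\}.\tag{18}$$

Now fix $c\in(0,c_\star)$. The first bound in (18) gives $\lambda_t\ge(t/c_\star)\lambda_\star$ for $0<t\le c_\star$. Substituting this in (17), with $\sqrt\tau=c_\star/\bar c_\star$, yields $U-\sqrt\tau x_c\ge\lambda_\star\bar c/\bar c_\star$. Hence

$$T'(c)\ge\mathbb E[\lambda_\star\lambda_c]/\bar c_\star.\tag{19}$$

The second bound in (18) gives

$$\lambda_c^{-2}\le\lambda_\star^{-2}+L,\qquad L=\int_c^{c_\star}\frac{1-t^2}{2t}\,dt.$$

Recall that $\mathbb E\lambda_\star^2=J$. Jensen's inequality under the weight $\lambda_\star^2/J$ gives

$$\mathbb E[\lambda_\star\lambda_c]\ge\mathbb E\frac{\lambda_\star^2}{\sqrt{1+L\lambda_\star^2}}\ge\frac J{\sqrt{1+L\,\mathbb E\lambda_\star^4/J}}.\tag{20}$$

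*Step 3: a moment bound.* Weighting the density $2h\phi_\tau$ by $\lambda$ produces a multiple of $\phi_\rho$. So, for $N\sim\mathcal N(0,\rho)$,

$$\mathbb E\lambda_\star^4/J=\mathbb E\lambda(N)^3/\mathbb E\lambda(N).$$

By (4), $\lambda^3=-\lambda\lambda'-w\lambda^2$ and $-\lambda'<1$. Gaussian integration by parts then gives

$$\mathbb E\lambda(N)^3=-(1+2\rho)\,\mathbb E[\lambda(N)\lambda'(N)]\le(1+2\rho)\,\mathbb E\lambda(N).$$

For $t^2\le\rho$,

$$\frac{(1+2\rho)\,t^2(1-t^2)}\rho\le(1+2t^2)(1-t^2)\le\frac98.$$

Since $9/32<1-2/\pi\le1-J$, we conclude that

$$L\,\frac{\mathbb E\lambda_\star^4}J\le\frac{9\rho}{16}\int_c^{c_\star}\frac{dt}{t^3}=\frac9{32}\Big(\frac\rho{c^2}-1\Big)<(1-J)\Big(\frac\rho{c^2}-1\Big).\tag{21}$$

*Step 4: conclusion.* Combining (19)–(21),

$$T'(c)>\frac{Jc}{\bar c_\star\sqrt{Jc^2+(1-J)\rho}}=H'(c),\qquad 0<c<c_\star.$$

As $T(c_\star)=H(c_\star)$, this gives $T<H$ on $[0,c_\star)$. For $c<0$, we have $T(c)\le T(0)<H(0)\le H(c)$. ∎

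### G. Proof of Theorem III.2

Choose deterministic vectors $\mathbf v^\circ\in\mathbb R^m$ with $d_2(\operatorname{emp}(\mathbf v^\circ),\nu)\to0$. Let $\mathcal U$ be the set of coordinate permutations of $\mathbf v^\circ$, so that

$$\operatorname{dist}(\mathbf v,\mathcal U)=\sqrt m\,d_2\big(\operatorname{emp}(\mathbf v),\operatorname{emp}(\mathbf v^\circ)\big).$$

Fix $(\mu,\alpha)$ and condition on $\mathbf z$. Apply Gordon's inequality to $\mathbf w^T(\tilde{\mathbf A}\tilde{\mathbf x}+\mu\mathbf z-\mathbf v)$, minimizing over $\|\tilde{\mathbf x}\|=\alpha$ and $\mathbf v\in\mathcal U$, and maximizing over $\|\mathbf w\|=1$. The comparison value is

$$\operatorname{dist}(\mu\mathbf z+\alpha\mathbf g,\mathcal U)-\alpha\|\mathbf g'\|,\qquad \mathbf g'\in\mathbb R^{n-1}.$$

The extra term $\alpha\gamma$ is $O_P(1)$. By the law of large numbers,

$$\min_{\|\tilde{\mathbf x}\|=\alpha}d_2\big(\operatorname{emp}(\mu\mathbf z+\tilde{\mathbf A}\tilde{\mathbf x}),\nu\big)\ge d_2\big(\operatorname{Law}(\mu Z+\alpha G),\nu\big)-\frac\alpha{\sqrt\delta}-o_P(1).\tag{22}$$

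The left side and the deterministic part of the right side are Lipschitz in $(\mu,\alpha)$, with constants $O_P(1)$. So (22) holds uniformly on compact sets.

By Lemma 6, the margin vectors of all global minimizers of (1) have empirical laws within $o_P(1)$ of $\nu$. The smallest singular value of $\bar{\mathbf A}/\sqrt m$ equals that of $\mathbf A/\sqrt m$, and it converges to $1-\delta^{-1/2}>0$. With probability tending to one, all minimizers therefore lie in a ball of fixed radius $M$.

Consider the compact set

$$\Big\{(\mu,\alpha):\ \alpha\ge0,\ \ \mu^2+\alpha^2\le M^2,\ \ \mu\le(\sqrt{\rho_\star}-\eta)\sqrt{\mu^2+\alpha^2}\Big\}.$$

By Lemma 7 and continuity, the deterministic part of the right side of (22) has a positive minimum on this set. With probability tending to one, no global minimizer $(\mu,\tilde{\mathbf x})$ has $(\mu,\|\tilde{\mathbf x}\|)$ in it. Hence every global minimizer has correlation at least $\sqrt{\rho_\star}-\eta$.

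For equivariant tie-breaking, Theorem III.1 supplies the matching upper bound. ∎
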